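# Stepsize Analysis under a Pointwise Condition Number: Line Searches Can Need $\exp(c\sqrt\kappa)$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent is studied on twice continuously differentiable, strongly convex functions whose Hessian has condition number at most $\kappa$ at every point. The eigenvalues themselves may vary from place to place. Exact line search is known to attain the Kantorovich ratio $(\kappa-1)/(\kappa+1)$ asymptotically. We show that its global behavior can be far worse. For every large $\kappa$, there is such a function, in dimension at most $\kappa^2$, on which exact line search takes $\exp(c\sqrt\kappa)$ steps with almost no reduction of the error. The same holds for Armijo's rule with any parameters, and for a suitable sequence of steps allowed by Goldstein's rule. Conversely, in every dimension $n\ge2$, exact line search, Goldstein's rule, and the two-way Armijo rule halve the error in function value within $\exp(C\sqrt{\kappa\log\kappa})$ steps. The constants $c,C$ depend only on the parameters of the rule.

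**Key Words.** Steepest descent, stepsize rules, rates of convergence, condition number, quasiuniformly convex functions.

## 1. Introduction

Steepest descent seeks the minimizer $x^*$ of a strongly convex function $f$ on $R^n$ by the iteration

$$x_{k+1}=x_k-\lambda_kg_k,\qquad g_k=f'(x_k). \tag{1}$$

It stops if $g_k=0$. Write $\Delta_k=f(x_k)-f(x^*)$ and

$$\psi_k(\lambda)=\frac{f(x_k)-f(x_k-\lambda g_k)}{\lambda|g_k|^2}.$$

This ratio is strictly decreasing in $\lambda>0$. We consider the stepsize rules compared by Cohen (Ref. 1).

**Rule (M).** Take the $\lambda_k$ that minimizes $f(x_k-\lambda g_k)$.

**Rule (G)** (Goldstein, Ref. 2). Given $\alpha\in(0,\frac12)$, take any $\lambda_k$ with $\alpha\le\psi_k(\lambda_k)\le1-\alpha$.

**Rule (A)** (Armijo, Ref. 3). Given $\alpha,\beta\in(0,1)$ and $d>0$, take the largest $\lambda_k=d\beta^j$, $j=0,1,\dots$, with $\psi_k(\lambda_k)\ge\alpha$.

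**Rule (A′).** Proceed as in Rule (A), but allow all integers $j$.

The speed of these methods is commonly attributed to the condition number of the Hessian. Two different numbers go by that name:

$$\kappa=\sup_x\frac{\lambda_{\max}(f''(x))}{\lambda_{\min}(f''(x))},\qquad \frac Mm=\frac{\sup_x\lambda_{\max}(f''(x))}{\inf_x\lambda_{\min}(f''(x))}.$$

They can be far apart. A positive combination of functions $(1+|x-a|^2)^2$ has $\kappa\le3$ and $M/m=\infty$. A line search is meant to adapt to the local scale of $f$, so one would expect $\kappa$ to control its performance. We determine to what extent it does.

**Definition 1.1.** The *halving time* $T(\kappa)$ of a rule is the least number of steps that guarantees $\Delta_k\le\Delta_0/2$. The guarantee must cover every $n\ge2$, every $f$ satisfying Assumptions (A1)–(A3) of Section 2, every $x_0$, and every sequence of steps that the rule allows.

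**Known Results.** Put $q=(\kappa-1)/(\kappa+1)$.

(i) For $f\in C^3$ with $M/m<\infty$, Cohen (Ref. 1) showed that Rule (M) has asymptotic rate $q$ or better. He also showed that Rules (G) and (A′) approach this bound for suitable parameters. These results do not say when the asymptotic regime begins.

(ii) De Klerk, Glineur, and Taylor (Ref. 4) proved the sharp global bound $\Delta_{k+1}\le[(M-m)/(M+m)]^2\Delta_k$ for Rule (M). Ref. 5 gives bounds in terms of $M/m$ for inexact searches. Ref. 6 shows that Armijo's rule benefits from certain kinds of nonuniform smoothness.

(iii) Convex functions with $\kappa<\infty$ are the *quasiuniformly convex* functions of Kovalev and Maldonado (Ref. 7). Their gradients are quasisymmetric, with constants independent of the dimension (Ref. 8).

(iv) For nondifferentiable convex functions, Rule (M) can converge to a nonoptimal corner (Wolfe, Ref. 9). No finite $\kappa$ applies to such examples.

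**Major Results.** Results (i) and (ii) suggest that $T(\kappa)$ is of order $\kappa$. In fact, for Rules (M), (G), (A′) and all large $\kappa$,

$$\exp(c_1\sqrt\kappa)\le T(\kappa)\le\exp\big(C_1\sqrt{\kappa\log\kappa}\big), \tag{2}$$

where $c_1,C_1>0$ depend only on the parameters of the rule.

Theorem 3.1 gives the lower bound, also for Rule (A), on functions that meet all the smoothness and convexity hypotheses of Ref. 1. Theorem 3.2 gives the upper bound, which is independent of $n$, $m$, and $M$. Finally, the elementary Proposition 3.1 shows that another choice of stepsize reduces the gradient by the factor $q$ at every step. The delay in (2) is therefore caused by the stepsize rules.

## 2. Assumptions on $f$

Throughout, $n\ge2$, $\kappa\ge2$, and $\delta=\kappa^{-1/2}$.

**Assumption (A1).** $f\in C^2(R^n)$.

**Assumption (A2).** For some $m>0$, $f''(x)\ge mI$ for all $x$.

**Assumption (A3).** $\lambda_{\max}(f''(x))\le\kappa\,\lambda_{\min}(f''(x))$ for all $x$.

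**Assumption (A4).** $f\in C^3(R^n)$, and $f''$ is bounded.

The value of $m$ enters none of our bounds. Assumption (A4) serves only to describe the examples.

The inequality in (A3) is preserved under sums and averages of positive-definite matrices. Hence $f'(y)-f'(z)=H(y-z)$ for some positive-definite $H$ of condition number at most $\kappa$. The Kantorovich inequality (Ref. 1, Lemma 1.1), applied to $H^{1/2}(y-z)$, gives

$$\langle f'(y)-f'(z),y-z\rangle\ge\rho\,|f'(y)-f'(z)|\,|y-z|,\qquad \rho=\frac{2\sqrt\kappa}{1+\kappa}\ge\delta. \tag{3}$$

We also use the conjugate function $F(g)=\max_x[\langle g,x\rangle-f(x)]$. Under (A1) and (A2), $F\in C^2(R^n)$, the maps $F'$ and $f'$ are inverse to each other, and $F''(f'(x))=f''(x)^{-1}$. Thus $f$ satisfies (A3) exactly when $F$ does.

## 3. Rate of Convergence Results

**Slow Convergence.** The lower bound rests on the following construction, whose proof is deferred to the Appendix. The free numbers $\omega_k$ let us fit it to each rule.

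**Lemma 3.1.** Fix $\sigma\in(0,\frac1{32}]$, $\omega\in(0,\frac12]$, and $\beta\in(0,1)$. For every sufficiently small $\epsilon>0$, there is a $C\ge1$ with the following property.

Let $L\ge1$ be an integer and $N=2^{L+2}-2$. There are numbers $\bar\omega_0,\dots,\bar\omega_N\in[\frac12,2]$ and nonnegative integer powers $\lambda_{-1},\dots,\lambda_N$ of $\sigma$, with $\sigma\le\lambda_{k+1}/\lambda_k\le1/\sigma$, such that the following holds.

For any $\omega_0,\dots,\omega_N\in[\omega,2]$, there is a function $f$ in dimension at most $CL^4$ that satisfies (A1)–(A4) with $\kappa=CL^2$, and there are points $x_0,\dots,x_{N-1}$ that satisfy (1). For $0\le k\le N-2$,

$$\langle g_k,g_{k+1}\rangle=\bar\omega_{k+1}-\omega_{k+1}, \tag{4}$$

$$\lambda_k|g_k|^2=\lambda_k+\omega_k\lambda_{k-1}+\omega_{k+1}\lambda_{k+1}+O(\epsilon\lambda_k), \tag{5}$$

$$f(x_k)-f(x_{k+1})=\lambda_k+\tfrac12\omega_k\lambda_{k-1}-\tfrac12\omega_{k+1}\lambda_k+O(\epsilon\lambda_k), \tag{6}$$

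$$f(x_k-(\lambda_k/\beta)g_k)>f(x_k). \tag{7}$$

For $0\le k\le N-1$,

$$\Delta_k\ge(1-2^{-L})\Delta_0,\qquad |x_k-x^*|\ge(1-2^{-L})|x_0-x^*|. \tag{8}$$

The constants in $O(\cdot)$ depend only on $\sigma,\omega,\beta$.

**Theorem 3.1.** Fix one of Rules (M), (G), (A), (A′), together with its parameters. There are constants $c_1>0$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$, there are a function $f$ satisfying (A1)–(A4) in dimension at most $\kappa^2$ and a sequence (1) obeying the rule, such that

$$\min\left\{\frac{\Delta_k}{\Delta_0},\ \frac{|x_k-x^*|}{|x_0-x^*|}\right\}\ge1-\exp(-c_1\sqrt\kappa)\qquad\text{for all }k\le\exp(c_1\sqrt\kappa).$$

For Rules (M), (A), (A′), the sequence is determined by $f$ and $x_0$. For Rule (G), it is one of the admissible sequences.

**Proof.** Set $\alpha$ or $\beta$ equal to $\frac12$ if the rule has no such parameter. By rescaling $f$, we may take $d=1$. Apply Lemma 3.1 with $\sigma\le\frac1{32}$ an integer power of $\beta$, and with $\omega=\sigma(1-\alpha)/4$.

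(i) For Rule (M), take $\omega_k=\bar\omega_k$. By (4), successive gradients are orthogonal, so $x_{k+1}$ minimizes $f$ on the search line.

(ii) For Rule (G), take $\omega_k=\lambda_{k-1}/(\lambda_{k-1}+\lambda_k)\ge\sigma/2$. The main term of (5) is then twice that of (6). Hence $\psi_k(\lambda_k)=\frac12+O(\epsilon)$, which is admissible for small $\epsilon$.

(iii) For Rules (A) and (A′), take $\omega_k=\omega$. For small $\epsilon$, (5) and (6) give

$$\psi_k(\lambda_k)\ge\frac{1-\omega/2}{1+2\omega/\sigma}-O(\epsilon)\ge1-\frac{3\omega}\sigma-O(\epsilon)>\alpha .$$

By (7), $\psi_k(\lambda_k/\beta)<0$. Since $\psi_k$ is decreasing and $\lambda_k$ is a nonnegative power of $\beta$, both rules select $\lambda_k$.

Now fix $\epsilon$ and take $L=\lfloor\sqrt{\kappa/C}\rfloor$. Then $CL^2\le\kappa$, $CL^4\le\kappa^2$, and $N-1\ge2^L$. The theorem follows from (8). ∎

**Remark 3.1.** An estimate $\Delta_k\le K(\kappa)q^{k}\Delta_0$, valid for all $k$ and all these functions, would need a constant $K(\kappa)$ that is doubly exponential in $\sqrt\kappa$. Thus the asymptotic bounds of Ref. 1 cannot be made global by inserting a moderate constant.

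**Growth of Level Sets.** The upper bound starts from a geometric lemma. It is a quantitative relative of the roundness properties in Refs. 7–8. The precise dependence on $\kappa$ is essential here. Put

$$J=\lceil4\sqrt\kappa\,\rceil,\qquad Q=4^J.$$

**Lemma 3.2.** Let $\phi\ge0$ be convex and satisfy (A1) and (A3). Suppose that $\phi(y)\le a$, $\phi(z)\le a$, and $\ell=|y-z|>0$.

(i) For every integer $j\ge1$, we have $\phi\le2^ja$ on the ball with center $(y+z)/2$ and radius $\ell\delta\sqrt j/5$.

(ii) $|\phi'(y)|\,\ell\le Qa$.

**Proof.** Let $|v|\le\delta|h|$, and consider

$$(s,t)\mapsto\phi\big(x+s(h+v)/2+t(h-v)/2\big).$$

Its mixed derivative is $\frac14[\langle h,\phi''h\rangle-\langle v,\phi''v\rangle]$, which is nonnegative by (A3). Integration over $[-1,1]^2$ gives

$$\phi(x+v)+\phi(x-v)\le\phi(x+h)+\phi(x-h). \tag{9}$$

Let $K_j=\{\phi\le2^ja\}$, and let $H_j(\nu)=\sup_{x\in K_j}\langle\nu,x\rangle$ be its support function. Take $y',z'\in K_j$. By (9) and $\phi\ge0$, the set $K_{j+1}$ contains the ball with center $(y'+z')/2$ and radius $\delta|y'-z'|/2$. Therefore, if $|w|\le\delta|\nu|$,

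$$H_{j+1}(\nu)\ge\tfrac12\langle\nu,y'+z'\rangle+\tfrac12\langle w,y'-z'\rangle .$$

Taking suprema over $y'$ and $z'$, we obtain

$$H_{j+1}(\nu)\ge\tfrac12[H_j(\nu+w)+H_j(\nu-w)],\qquad |w|\le\delta|\nu|. \tag{10}$$

(i) Put the origin at $(y+z)/2$ and let $u=(y-z)/\ell$, so that $H_0(\nu)\ge\frac\ell2|\langle\nu,u\rangle|$. Let $\nu$ be a unit vector, with component $\nu_\perp$ orthogonal to $u$. Iterating (10) with $w=\delta|\nu_\perp|u$ gives

$$H_j(\nu)\ge\tfrac\ell2\,E\big|\langle\nu,u\rangle+\delta|\nu_\perp|W_j\big|,$$

where $W_j$ is a sum of $j$ independent random signs. Since $EW_j^2=j$ and $EW_j^4\le3j^2$, Hölder's inequality gives $E|W_j|\ge\sqrt{j/3}$. By the symmetry of $W_j$, for $j\le3\kappa$,

$$H_j(\nu)\ge\tfrac\ell2\max\big\{|\langle\nu,u\rangle|,\ \delta|\nu_\perp|\sqrt{j/3}\big\}\ge\ell\delta\sqrt j/5 .$$

As $K_j$ is closed and convex, this proves (i) for $j\le3\kappa$.

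By (10) with $w\perp\nu$, each further increase of $j$ multiplies the radius by at least $\sqrt{1+\delta^2}$. This factor is at least $\sqrt{(j+1)/j}$ when $j\ge\kappa$, so (i) holds for all $j$.

(ii) Put the origin at $y$, so that all $H_j\ge0$. By (10), $H_{j+1}(\nu)\ge\frac12H_j(\nu')$ for unit vectors $\nu,\nu'$ that make an angle of at most $\arctan\delta$. Since $\arctan\delta\ge\pi\delta/4$, any $\nu$ can be turned into $(z-y)/\ell$ in $J$ such moves. Hence $K_J$ contains the ball of radius $2^{-J}\ell$ about $y$. Convexity now gives $2^{-J}\ell\,|\phi'(y)|\le2^Ja$. ∎

**A Global Rate for Rules (M), (G), and (A′).** Write

$$s_k=|x_{k+1}-x_k|,\qquad R_k=|x_k-x^*|.$$

Let $c=\min\{\alpha,1-\alpha,\beta\}$, with missing parameters set to $\frac12$. The next lemma says that a short step forces $f$ to have a corner when viewed from far away.

**Lemma 3.3.** Suppose that (A1)–(A3) hold and that Rule (M), (G), or (A′) is used. Then

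$$f(x_k)-f(x_{k+1})\ge(c/Q)\,s_k|g_k|. \tag{11}$$

Moreover, there is a vector $p_k$ with $|p_k|\le2|g_k|$ such that, for all $x$ and all integers $j\ge1$,

$$f(x)\ge f(x_k)+\langle p_k,x-x_k\rangle+|g_k|\Big[\tfrac c5\,\delta\sqrt j\,|x-x_k|-2^js_k\Big]. \tag{12}$$

**Proof.** For Rules (G) and (A′), (11) follows from $\psi_k(\lambda_k)\ge\alpha$. For Rule (M), apply Lemma 3.2(ii) with $y=x_k$, $z=x_{k+1}$, and

$$\phi(x)=f(x)-f(x_{k+1})-\langle g_{k+1},x-x_{k+1}\rangle .$$

Since $g_k\perp g_{k+1}$, we have $\phi(x_k)=f(x_k)-f(x_{k+1})$ and $|\phi'(x_k)|\ge|g_k|$. This gives (11).

Next, there is a point $x'$ on the search line whose gradient $g'$ satisfies

$$|x'-x_k|\le s_k/c,\qquad |g'-g_k|=c|g_k|.$$

By continuity, it suffices to find a point within this distance where $|g'-g_k|\ge c|g_k|$. For Rule (M), take $x_{k+1}$. For the other two rules, apply the mean-value theorem to $\psi_k(\lambda_k)\le1-\alpha$ or to $\psi_k(\lambda_k/\beta)<\alpha$.

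Let $p_k=(g_k+g')/2$, and now put $\phi(g)=F(g)+f(x_k)-\langle g,x_k\rangle\ge0$. Then $\phi(g_k)=0$, and

$$\phi(g')\le\langle x'-x_k,g'-g_k\rangle\le s_k|g_k|.$$

By Lemma 3.2(i), $\phi\le2^js_k|g_k|$ on the ball of radius $c\delta\sqrt j\,|g_k|/5$ about $p_k$. For every $g$,

$$f(x)\ge\langle g,x\rangle-F(g)=f(x_k)+\langle g,x-x_k\rangle-\phi(g).$$

Choosing $g$ in the ball so as to maximize $\langle g,x-x_k\rangle$ yields (12). ∎

Call a run of consecutive indices *short* if the sum of $s_k/R_k$ over the run is at most $\delta/16$.

**Lemma 3.4.** Under the hypotheses of Lemma 3.3, let $S$ be a nonempty subset of a short run, with $G\le|g_k|\le2G$ for all $k\in S$. Then $\log|S|\le C_2\sqrt{\kappa\log\kappa}$, where $C_2$ depends only on $c$.

**Proof.** We extract a binary tree of well-separated groups from $S$, and use (12) to bound its depth.

*Step 1: Geometry of the run.* Let $a$ be the first index of the run. Since $R_{k+1}\le R_k(1+s_k/R_k)$, we have $R_k\le2R_a$ along the run. Its length is therefore at most $\delta R_a/8$, and $R_k\ge7R_a/8$. By (3),

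$$\langle g_k,x_a-x^*\rangle\ge\delta|g_k|R_k-\delta|g_k|R_a/8\ge\delta|g_k|R_a/2 .$$

Thus step $k$ advances by at least $\delta s_k/2$ in one fixed direction. In terms of the arc length $t_k=s_a+\dots+s_{k-1}$,

$$\tfrac12\delta\,|t_i-t_k|\le|x_i-x_k|\le|t_i-t_k|. \tag{13}$$

Let $I=\lceil225\kappa/c^2\rceil$. Taking $x=x^*$ and $j=I$ in (12) gives $s_k\ge2^{-I}R_k$.

Define the *span* of a set of indices as the length of the smallest interval that contains all their intervals $[t_k,t_{k+1}]$. Every span lies between $2^{-I-1}R_a$ and $R_a/8$. The spans therefore fall into at most $I$ classes of the form $[\ell,2\ell)$.

*Step 2: Splitting.* Let $b$ be the least power of 2 with $b\ge640\kappa/c$, and put $B=(2b+2)I$. Let $L$ be the largest integer with $B^{2L}\le|S|$. Discard indices until $B^{2L}$ remain. If $L=0$, the lemma is immediate.

Otherwise, divide the indices, in order, into $B$ groups of equal size. Some $2b+2$ groups have spans in the same class. Retain the first and last of these, and let $\Gamma$ be the gap between their intervals. Both retained groups have span at most $\Gamma/b$, while $\Gamma$ is at most the span of the set that was divided.

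Repeat this within each retained group. We obtain a binary tree of depth $2L$ whose leaves are single indices.

*Step 3: Separation.* Consider a split in the first $L$ levels, with gap $\Gamma$. Let $i$ and $k$ be leaves descending from its first and second group. Then

$$s_i,s_k\le\Gamma b^{-L-1},\qquad |x_i-x_k|\ge\delta\Gamma/2.$$

Put $j=L\log_2b$ and $\theta=c\delta\sqrt j/5$. By the choice of $b$, both $2^js_i$ and $2^js_k$ are at most $\theta|x_i-x_k|/2$. Add (12) for $i$ at $x_k$ to (12) for $k$ at $x_i$:

$$\langle p_i-p_k,x_i-x_k\rangle\ge G\theta\,|x_i-x_k|.$$

Let $w$ be one fixed difference $x_i-x_k$ of this kind. By (13), every other such difference is within $2\Gamma/b\le c\delta|w|/160$ of $w$. Since $|p_i-p_k|\le8G$ and $\theta\ge c\delta/5$,

$$\langle p_i-p_k,w\rangle\ge\tfrac34G\theta|w|-\tfrac1{20}Gc\delta|w|\ge\tfrac12G\theta|w|.$$

Hence the averages of $p_k$ over the leaves of the two groups differ in norm by at least $G\theta/2$.

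*Step 4: Variance.* We use the standard bound on the depth of a separated tree in Hilbert space (see Ref. 10). At each split, the variance of $p_k$ over the leaves equals the mean of the variances in the two groups, plus one quarter of the squared distance between their averages. The total variance is thus at least $LG^2\theta^2/16$. It is at most $16G^2$, because $|p_k|\le4G$. Therefore $L\theta^2\le256$, that is,

$$L\le(80/c)\sqrt{\kappa/\log_2b}.$$

Finally, $\log|S|\le2(L+1)\log B$, and both $\log b$ and $\log B$ are comparable to $\log\kappa$. ∎

**Theorem 3.2.** Suppose that (A1)–(A3) hold and that Rule (M), (G), or (A′) is used. There is an integer $T\le\exp(C_1\sqrt{\kappa\log\kappa})$ such that

$$\Delta_k\le2^{-\lfloor k/T\rfloor}\Delta_0\qquad\text{for all }k.$$

The constant $C_1$ depends only on $\alpha$ and $\beta$. It is absolute for Rule (M).

**Proof.** Suppose that $\Delta_N>\Delta_0/2$. Convexity and Lemma 3.2(ii), applied to $f-f(x^*)$, give

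$$\Delta_0/2\le|g_k|R_k\le Q\Delta_0,\qquad k<N. \tag{14}$$

By (11) and (14),

$$\sum_{k<N}s_k/R_k\le Q/c.$$

Divide the indices $0,\dots,N-1$ successively into maximal short runs, possibly empty, each followed by one extra index except perhaps the last. A run and its extra index contribute more than $\delta/16$ to the sum. There are thus at most $1+16Q/(c\delta)$ runs.

Within a run, $R_k$ varies by a factor less than 4. By (14), $|g_k|$ then varies by a factor of at most $8Q$. Each run is therefore a union of at most $1+\log_2(8Q)$ sets covered by Lemma 3.4.

Since $\log Q=O(\sqrt\kappa)$, it follows that $\log(N+1)\le C_1\sqrt{\kappa\log\kappa}$. Applying this conclusion from each new starting point proves the theorem. ∎

Theorems 3.1 and 3.2 together give (2). Rule (A) admits no upper bound in terms of $\kappa$ alone, because the cap $d$ may be arbitrarily small for the scale of $f$.

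**A Stepsize Rule That Retains the Kantorovich Ratio.** The following observation is a gradient counterpart of the angle argument of Shor and Goffin for subgradient methods (Ref. 11).

**Proposition 3.1.** Under (A1)–(A3), choose $\lambda_k>0$ so that $|g_{k+1}-g_k|=\rho|g_k|$, with $\rho$ as in (3). Then $f(x_k)$ decreases, and

$$|g_{k+1}|\le q|g_k|,\qquad \Delta_k\le2Qq^k\Delta_0 .$$

In particular, this rule has halving time $O(\kappa^{3/2})$.

**Proof.** Such a step exists by continuity and (A2). By (3), $\langle g_k-g_{k+1},g_k\rangle\ge\rho^2|g_k|^2$. Hence

$$|g_{k+1}|^2\le(1-\rho^2)|g_k|^2=q^2|g_k|^2.$$

Also $\langle g_{k+1},g_k\rangle\ge(1-\rho)|g_k|^2>0$, so $f$ decreases. By Lemma 3.2(ii), both $|g_0||x_0-x_k|$ and $|g_0||x_0-x^*|$ are at most $Q\Delta_0$. Therefore $\Delta_k\le|g_k||x_k-x^*|\le2Qq^k\Delta_0$. ∎

## 4. Conclusions

A pointwise bound $\kappa$ on the condition number of the Hessian gives Rules (M), (G), and (A′) a global linear rate, independent of the dimension and of $M/m$. However, their halving time is $\exp(\kappa^{1/2+o(1)})$, whereas a simple rule based on the change of the gradient has halving time polynomial in $\kappa$. On this class, exact minimization along the line is a sound asymptotic benchmark but a poor global one.

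We have not determined whether the factor $\sqrt{\log\kappa}$ in (2) is necessary, or how the halving time grows in a fixed dimension.

## 5. Appendix: Proof of Lemma 3.1

We prescribe a zigzag path that tours a binary tree of depth $L$, with geometrically shorter steps at greater depths. We then build the conjugate $F$ as a sum of smoothed hinges, so that $F'(g_k)=x_k$. The hinges have width of order $L^{-1/2}$ and are flat to accuracy $2^{-O(L)}$. Each of these two requirements costs a factor $L$ in the condition number.

**Step 1: Hinges.** For an integer $p\ge2$, let $\zeta$ vanish on $(-\infty,-1]$ and satisfy

$$\zeta''(s)=c_p(1-s^2)_+^p,\qquad \int\zeta''=1.$$

Then $c_p\le p+1$, $\zeta\in C^3$, $\zeta\ge0$, $0\le\zeta'\le1$, and $\zeta(s)=s$ for $s\ge1$. Put

$$\xi(s)=\zeta(s)-s\zeta'(s)=\frac{c_p(1-s^2)_+^{p+1}}{2p+2}\in[0,\tfrac12].$$

Considering $s^2\le\frac12$ and $s^2>\frac12$ separately gives

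$$\zeta''\le4(p+1)\xi+(p+1)2^{-p}. \tag{15}$$

Fix $\gamma\in(0,\frac12]$ and let $\eta(g)=\gamma(1+|g|^2)$. The *hinge* with vector $a\ne0$ and threshold $t$ is

$$Z(g)=|a|\,\eta(g)\,\zeta(s),\qquad s=\frac{\langle a,g\rangle-t}{|a|\,\eta(g)}.$$

With $w=a/|a|-2\gamma sg$, differentiation gives

$$Z'=\zeta'(s)a+2\gamma|a|\xi(s)g,\qquad Z''=\frac{|a|\zeta''(s)}{\eta}\,ww^T+2\gamma|a|\xi(s)I. \tag{16}$$

Call the hinge *on* at $g$ if $s\ge1$; then $Z=\langle a,g\rangle-t$ and $Z'=a$. Call it *off* if $s\le-1$; then $Z=0$ and $Z'=0$.

For $|s|\le1$, we have $|w|^2/\eta\le5/\gamma$. Writing $h=2\gamma|a|\xi(s)$, we obtain from (15) and (16), for all $g$,

$$hI\le Z''\le11(p+1)\gamma^{-2}\big(h+2^{-p}|a|\big)I .$$

Suppose now that $F$ is $\frac\mu2|g|^2$ plus finitely many hinges, and that

$$2^{-p}\sum|a|\le\mu. \tag{17}$$

Then $F\in C^3$, $F''$ is bounded, $F''\ge\mu I$, and the condition number of $F''$ is everywhere at most $22(p+1)/\gamma^2$. The conjugate $f$ of $F$ therefore satisfies (A1)–(A4) with this bound.

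**Step 2: The Path.** Put $G_0^2=4+4/\sigma$, and choose $P>0$ so that

$$(1/\beta-1)\big(P\sqrt{\omega\sigma}-G_0^2\big)\ge G_0^2+1. \tag{18}$$

From now on, constants in $O(\cdot)$ depend only on $\sigma,\omega,\beta$, and $\epsilon$ is small in terms of these. Set

$$\theta=\epsilon L^{-1/2},\qquad \chi=\epsilon L^{-3/2},\qquad \gamma=\epsilon^3L^{-1/2},\qquad \mu=\epsilon\sigma^L .$$

Take a complete binary tree of depth $L$. Write $|v|$ for the depth of a node and $r_v=\sigma^{|v|}$. Write $v\prec u$ if $v$ is a strict ancestor of $u$. The *tour* of $v$ consists of a step entering $v$, the tours of its left and right children if any, and a step leaving $v$.

The tour of the root has $N$ steps, numbered $0,\dots,N-1$. Give both steps of $v$ the stepsize $\lambda_k=r_v$, and put $\lambda_{-1}=\lambda_N=1$. Consecutive steps belong to the same node, to siblings, or to a parent and child. The stepsizes in the tour of $v$ sum to at most $3r_v$.

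The space is an orthogonal sum of the line through a unit vector $e$ and four subspaces $V,U_0,U_1,U_2$. Choose unit vectors $e_v\in V$ for the nodes, and $b_k\in U_{k\bmod3}$ for $0\le k\le N$. Require distinct vectors to have inner products at most $\chi$ in absolute value. Normalized random sign vectors and Hoeffding's inequality show that dimension $O(L/\chi^2)=O(L^4/\epsilon^2)$ suffices. Let $V_0$ be the span of $e$ and $V$.

Put $\tau_v=\sum_{u\prec v}e_u$. If step $k$ belongs to $v$, define

$$y_k=e+\theta\tau_v\mp\epsilon e_v,$$

with the minus sign for entering and the plus sign for leaving. Put $y_{-1}=y_N=e$. Then $|y_k-e|\le3\epsilon$ and $|y_k|\le2$. Define

$$\bar\omega_k=\langle y_{k-1},y_k\rangle\in[\tfrac12,2],\qquad \rho_k=\sqrt{\omega_k\lambda_{k-1}\lambda_k},$$

$$x_k=\sum_{i=k}^{N-1}\lambda_iy_i+\rho_kb_k,\qquad g_k=y_k+\frac{\rho_kb_k-\rho_{k+1}b_{k+1}}{\lambda_k}. \tag{19}$$

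Then $x_{k+1}=x_k-\lambda_kg_k$ and $\langle e,g_k\rangle=1$. Any three consecutive $b_k$ are exactly orthogonal, which gives (4), (5), and $|g_k|\le G_0$.

We must still find $f$ with $f'(x_k)=g_k$. Call $g_k$ and $g_k^+=g_k+Pb_k$ the *test vectors* of step $k$. They have norm $O(1)$, and their projection on $V_0$ is $y_k$.

**Step 3: One Hinge for Each Node.** Let $A_v$ be the sum of $\lambda_iy_i$ over the step leaving $v$ and, if $v$ is a left child, over the tour of its sibling. Let $\Lambda_v\in[r_v,4r_v]$ be the sum of these stepsizes. Then $0<|A_v|\le8r_v$.

If step $k$ belongs to $u$, the sums $A_v$ with $v\prec u$ cover exactly the steps from the departure from the parent of $u$ onward. Hence

$$\sum_{i\ge k}\lambda_iy_i=\sum_{v\prec u}A_v+O(\lambda_k). \tag{20}$$

This also holds when $u$ is the root.

The terms $\mp\epsilon e_u$ cancel within a complete tour, so

$$A_v=\Lambda_v(e+\theta\tau_v)+\epsilon r_ve_v+\theta B_v .$$

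Here $B_v=\sum_{u\succeq v'}2r_u(\tau_u-\tau_v)$ if $v$ has a right sibling $v'$, and $B_v=0$ otherwise. The coefficients of $B_v$ on the node vectors are nonnegative, with sum at most

$$2r_v\sum_{i\ge1}i(2\sigma)^i\le r_v/7.$$

Let $Z_v$ be the hinge with vector $A_v$ and threshold

$$t_v=\Lambda_v(1+\theta^2|v|)+\tfrac12\epsilon\theta r_v .$$

*Claim.* At a test vector $g$ of a step $k$ belonging to $u$, the hinge $Z_v$ is on if $v\prec u$. It is off if $u$ and $v$ are incomparable.

To prove this, note that $\langle g,A_v\rangle=\langle y_k,A_v\rangle$. The coefficients of each $y_i$ on the node vectors have absolute sum at most $2\epsilon\sqrt L$. Treating those vectors as orthonormal therefore changes $\langle y_k,A_v\rangle$ by at most

$$4\epsilon^2L\chi\Lambda_v\le16\epsilon\cdot\epsilon\theta r_v.$$

In the orthonormal computation, the term $\theta B_v$ contributes at most $\epsilon\theta r_v/7$ in absolute value. The other two terms contribute exactly $\Lambda_v(1+\theta^2|v|)+\epsilon\theta r_v$ if $v\prec u$. They contribute at most $\Lambda_v(1+\theta^2|v|)$ if $u$ and $v$ are incomparable.

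Thus $\langle g,A_v\rangle-t_v$ is at least $\epsilon\theta r_v/4$ in the first case, and at most $-\epsilon\theta r_v/4$ in the second. Since $|A_v|\eta(g)=O(\epsilon\cdot\epsilon\theta r_v)$, the claim follows.

The remaining nodes $v\succeq u$ have $\sum|A_v|=O(\lambda_k)$. Put

$$F_1(g)=\tfrac\mu2|g|^2+\sum_vZ_v(g).$$

By (16), (20), and the claim, each test vector $g$ of step $k$ satisfies

$$F_1'(g)=\sum_{i\ge k}\lambda_iy_i+z+O(\epsilon\lambda_k),\qquad z\in V_0,\quad |z|=O(\lambda_k). \tag{21}$$

**Step 4: One Hinge for Each Step.** For $0\le k<N$, let $\hat Z_k$ be the hinge with vector and threshold

$$a_k=x_k-F_1'(g_k),\qquad \hat t_k=\langle e,a_k\rangle+\frac{\rho_k^2}{2\lambda_k}.$$

By (19) and (21), $a_k$ is the sum of $\rho_kb_k$, a vector in $V_0$ of norm $O(\lambda_k)$, and a vector of norm $O(\epsilon\lambda_k)$. In particular, $a_k\neq0$.

Let $g$ be a test vector of step $j$. The projection of $g-e$ on $V_0$ is $O(\epsilon)$, so

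$$\langle a_k,g\rangle-\hat t_k=\rho_k\langle b_k,g\rangle-\frac{\rho_k^2}{2\lambda_k}+O(\epsilon\lambda_k).$$

By (19), $\langle b_k,g\rangle\ge\rho_k/\lambda_k$ if $j=k$, and $\langle b_k,g\rangle\le O(\chi)$ otherwise. Also $\rho_k^2/\lambda_k\ge\omega\sigma\lambda_k$ and $|a_k|\eta(g)=O(\epsilon\lambda_k)$. Hence $\hat Z_k$ is on at the test vectors of step $k$, and off at all the others.

Finally, let $D=2^L/\epsilon$, and let $Z_\infty$ be the hinge with vector $-De$ and threshold $-D/2$. It is off at every test vector and on at $g=0$. Define

$$F=F_1+\sum_k\hat Z_k+Z_\infty ,$$

and let $f$ be its conjugate. Then $F'(g_k)=x_k$, so $f'(x_k)=g_k$ for $k<N$.

All the estimates above are uniform in $p$. The hinge vectors have total norm $O(D)$, so (17) holds with $p\le C'L$, where $C'$ may depend on $\epsilon$. By Step 1, $f$ satisfies (A1)–(A4), with condition number at most

$$22(p+1)L/\epsilon^6\le CL^2.$$

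**Step 5: Function Values.** Since $f(x_k)=\langle g_k,x_k\rangle-F(g_k)$,

$$f(x_k)-\langle e,x_k\rangle=\frac{\rho_k^2}{2\lambda_k}+\sum_vE_v(g_k)+O(\mu), \tag{22}$$

where $E_v(g)=\langle g-e,Z_v'(g)\rangle-Z_v(g)$. By (16), at any test vector,

$$E_v=(t_v-\Lambda_v)\zeta'(s)+O(\gamma r_v)=O(\epsilon r_v).$$

Moreover, $E_v$ equals $t_v-\Lambda_v$ when $Z_v$ is on, and $0$ when it is off.

Let steps $k$ and $k+1$ belong to $u$ and $u'$. If $v$ lies outside the subtrees of $u$ and $u'$, the claim shows that $Z_v$ is on at both $g_k$ and $g_{k+1}$, or off at both. The other nodes have $\sum r_v=O(\lambda_k)$. Subtracting (22) for $k+1$ from (22) for $k$, and using $\langle e,x_k-x_{k+1}\rangle=\lambda_k$, gives (6).

To prove (7), note that $F'(g_k^+)=F_1'(g_k^+)+a_k$. By (21),

$$\langle F'(g_k^+),b_k\rangle=\langle x_k,b_k\rangle+O(\epsilon\lambda_k).$$

Convexity of $F$ gives $F(g_k^+)\le F(g_k)+P\langle x_k,b_k\rangle+O(\epsilon\lambda_k)$. Hence, for all $x$,

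$$f(x)\ge\langle g_k^+,x\rangle-F(g_k^+)\ge f(x_k)+\langle g_k^+,x-x_k\rangle-O(\epsilon\lambda_k).$$

Apply this with index $k+1$ at the point $x=x_k-(\lambda_k/\beta)g_k$. Since $\rho_{k+1}\ge\lambda_k\sqrt{\omega\sigma}$, (18) gives

$$f(x)-f(x_{k+1})\ge(1/\beta-1)\big(P\rho_{k+1}-\lambda_kG_0^2\big)-O(\epsilon\lambda_k)>\lambda_kG_0^2 .$$

By convexity, $f(x_k)-f(x_{k+1})\le\lambda_kG_0^2$. This proves (7).

It remains to prove (8). Equation (22) gives $f(x_0)=O(1)$. All hinges are nonnegative, so

$$f(x^*)=-F(0)\le-Z_\infty(0)=-D/2.$$

Therefore $\Delta_0\ge D/4$ and $|x_0-x^*|\ge D/(4G_0)$. On the other hand, $\sum_k\lambda_k=O(1)$, so $|x_k-x_0|$ and $f(x_0)-f(x_k)$ are at most $O(1)$ for $k<N$. Each of the two errors is thus reduced by a fraction of at most $O(1/D)=O(\epsilon2^{-L})$. For small $\epsilon$, this gives (8). ∎

## References

1. COHEN, A. I., *Stepsize Analysis for Descent Methods*, Journal of Optimization Theory and Applications, Vol. 33, pp. 187–205, 1981.
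2. GOLDSTEIN, A. A., *Constructive Real Analysis*, Harper and Row, New York, 1967.
3. ARMIJO, L., *Minimization of Functions Having Lipschitz Continuous First Partial Derivatives*, Pacific Journal of Mathematics, Vol. 16, pp. 1–3, 1966.
4. DE KLERK, E., GLINEUR, F., and TAYLOR, A. B., *On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions*, Optimization Letters, Vol. 11, pp. 1185–1199, 2017.
5. TAN, S. S. Y., VARVITSIOTIS, A., and TAN, V. Y. F., *Analysis of Optimization Algorithms via Sum-of-Squares*, arXiv:1906.04648, 2019.
6. VASWANI, S., and BABANEZHAD, R., *Armijo Line-Search Can Make (Stochastic) Gradient Descent Provably Faster*, arXiv:2503.00229, 2025.
7. KOVALEV, L. V., and MALDONADO, D., *Mappings with Convex Potentials and the Quasiconformal Jacobian Problem*, Illinois Journal of Mathematics, Vol. 49, pp. 1039–1060, 2005.
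8. KOVALEV, L. V., *Quasiconformal Geometry of Monotone Mappings*, Journal of the London Mathematical Society, Vol. 75, pp. 391–408, 2007.
9. WOLFE, P., *A Method of Conjugate Subgradients for Minimizing Nondifferentiable Functions*, Mathematical Programming Study, Vol. 3, pp. 145–173, 1975.
10. PISIER, G., *Martingales with Values in Uniformly Convex Spaces*, Israel Journal of Mathematics, Vol. 20, pp. 326–350, 1975.
11. GOFFIN, J. L., *On Convergence Rates of Subgradient Optimization Methods*, Mathematical Programming, Vol. 13, pp. 329–347, 1977.
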